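# Heavy-ball Gradient Descent Can Spend Almost All Its Time at a Strict Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialized heavy-ball gradient descent almost never converges to a strict saddle point. Can it still be trapped by one, in the sense that with positive probability the fraction of iterates near the saddle tends to one? It can, and we determine when. We consider coercive $\mathcal C^2$ objectives with $L$-Lipschitz gradient, inertial parameter $0<\beta<1$ and stepsize $0<\gamma<2(1-\beta)/L$. Let $H$ be a symmetric matrix with a negative eigenvalue and $\|H\|<L$. Some objective has a trap with Hessian $H$ if and only if $\dim\ker H\ge2$ and either $\gamma>(1-\sqrt\beta)^2/L$ or an explicit determinant is at most one. In particular, $(1-\sqrt\beta)^2/L$ is the exact stepsize threshold in $\mathbb R^3$. Above this threshold, and in a large enough dimension, we also construct an objective on which the heavy-ball iterates from a whole ball of starting points cluster only at strict saddles, while gradient descent with any stepsize below $1/L$ almost surely converges to a local minimizer. All examples are $\mathcal C^\infty$ and depend on $\gamma$ and $\beta$.

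## 1 Introduction

This paper concerns the problem
$$\operatorname{minimize}_{x\in\mathbb R^N} f(x),\tag{1}$$
where $f$ is coercive and $\mathcal C^2$, satisfies $\|\nabla^2f\|\le L$, and need not be convex. We write $\mathcal F_L$ for this class. Our question is how far the guarantees that the heavy-ball method escapes saddle points can be strengthened on $\mathcal F_L$.

### 1.1 Heavy-ball Gradient Descent

Heavy-Ball Gradient Descent (HBGD) [Polyak, 1964] starts from $x^0,x^1$ and iterates
$$x^{k+1}=x^k-\gamma\nabla f(x^k)+\beta(x^k-x^{k-1}).\tag{2}$$
In the range
$$0<\beta<1,\qquad 0<\gamma<2(1-\beta)/L,\tag{3}$$
an energy decreases along the iterates and every cluster point is critical; see [Zavriev and Kostyuk, 1993; Ochs et al., 2014]. The known cycles of HBGD [Lessard et al., 2016; Goujaud et al., 2023] therefore lie outside this range.

Sun et al. [2019] proved that, under (3), almost no pair $(x^0,x^1)$ leads to convergence to a strict saddle. They pointed out that for $\beta<1/2$ this allows larger stepsizes than the bound $1/L$ used for gradient descent by Lee et al. [2016]. To ensure that the iterates converge at all, they assumed in addition that $f$ is semi-algebraic or has isolated critical points. We study what happens without this extra assumption.

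### 1.2 First-order Algorithms and Saddle Points

Almost sure avoidance of strict saddles is known for gradient descent [Lee et al., 2016], including non-isolated saddles [Panageas and Piliouras, 2017]. It is also known for many other first-order methods [Lee et al., 2019], for heavy-ball iterations [O'Neill and Wright, 2019], and for varying stepsizes [Muşat and Boumal, 2026]. The escape may take exponential time [Du et al., 2017].

The avoidance proofs are local. They exclude sequences that eventually stay in one small neighborhood of a saddle. They do not cover sequences that leave and return.

Two classical examples show that this gap can matter. On a smooth "Mexican hat", a gradient trajectory spirals forever [Curry, 1944; Palis and de Melo, 1982; Absil et al., 2005]. In non-gradient systems such as the figure-eight attractor, a set of orbits of positive measure spends almost all its time at a saddle; see [Saghin et al., 2010]. We know of no earlier description of the saddles at which HBGD can behave in this way.

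### 1.3 Difficulty in Trapping Heavy-ball Iterations

Along a direction of curvature $\lambda$, the linearization of (2) has two multipliers. They are the roots of
$$t+\beta/t=1+\beta-\gamma\lambda.\tag{4}$$
If $\lambda<0$, one root exceeds one. A sequence that spends almost all its time at the saddle is exposed to this expansion almost all the time, and contraction during the remaining steps cannot make up for it.

Our construction exchanges the two roots between consecutive visits. We let the iterates spiral towards a circle of critical points along which the roots are
$$\sqrt\beta\,e^{\pm c\cos(\theta/2)}.$$
The curvature is $2\pi$-periodic in $\theta$, but one turn swaps the roots. A perturbation that grows during one visit shrinks during the next, and its average multiplier is $\sqrt\beta<1$. The roots must meet on the way, which requires curvature $(1-\sqrt\beta)^2/\gamma$.

The main obstacle is precision. The exchange must be accurate up to an error exponentially small in the length of a visit, for an open set of orbits at once. We obtain this by factoring the recurrence exactly.

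### 1.4 Contribution

Under (3), we characterize the Hessians $H$ with $\|H\|<L$ at which a strict saddle can trap HBGD in the time-average sense (Theorem 1). For strict saddles without positive curvature in dimension $N\ge3$, the sharp stepsize bound is $(1-\sqrt\beta)^2/L$ (Corollary 1). Gradient descent avoids such traps at all stepsizes below $1/L$, so for this notion of escape momentum reduces the admissible stepsize. Above the threshold, and in a large enough dimension, Theorem 2 separates the two methods on a single function. Our objectives are built for the given pair $(\gamma,\beta)$.

## 2 Preliminaries

Norms are Euclidean or spectral, and $\mu$ is Lebesgue measure. We write $a\asymp b$ if $a/b$ lies between two positive constants. The constant $C$ may change from line to line.

**Definition 1 (Strict saddle).** A critical point $x^*$ is a strict saddle if $\nabla^2f(x^*)$ has a negative eigenvalue.

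**Definition 2 (Trap).** A sequence *converges in mean* to $x^*$ if $\frac1k\sum_{j=1}^k\|x^j-x^*\|\to0$. The point $x^*$ *traps* HBGD if this happens for a set of pairs $(x^0,x^1)$ of positive measure.

A bounded sequence converges in mean to $x^*$ exactly when, for each neighborhood of $x^*$, the fraction of iterates in it tends to one. The averaged iterate then converges to $x^*$.

**Definition 3 (Volume multiplier).** Put $\lambda_c=(1-\sqrt\beta)^2/\gamma$. For $\lambda\le\lambda_c$, let $\rho(\lambda)\ge\sqrt\beta$ be the larger root of (4). For a symmetric $H$ with eigenvalues $\lambda_i\le\lambda_c$, put
$$\Delta(H)=\prod_i\rho(\lambda_i).$$

The function $\rho$ is strictly decreasing, and $\rho(0)=1$. We use three known facts.

**Lemma 1** ([Sun et al., 2019, Lemma 2]; [Lee et al., 2019]). *Let $f\in\mathcal F_L$. Under (3), the pairs $(x^0,x^1)$ from which HBGD converges to a strict saddle form a null set. The same holds for the starting points of gradient descent with a stepsize in $(0,1/L)$.*

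**Lemma 2.** *Let $f\in\mathcal F_L$ and assume (3), with $\beta=0$ also allowed. Put $\delta_k=\|x^{k+1}-x^k\|$ and $E_k=f(x^k)+\frac{\beta}{2\gamma}\delta_{k-1}^2$. Then*
$$E_{k+1}\le E_k-\nu\delta_k^2,\qquad \nu=\tfrac{1-\beta}{\gamma}-\tfrac L2>0.\tag{5}$$
*The iterates are bounded and $\delta_k\to0$. Their cluster set is a compact connected set of critical points on which $f=\lim E_k$.*

Inequality (5) follows by substituting (2) into the quadratic upper bound for $f$ and using $2\delta_k\delta_{k-1}\le\delta_k^2+\delta_{k-1}^2$. The other claims follow from coercivity and from the connectedness of the cluster set of a bounded sequence with vanishing steps.

**Lemma 3.** *Let $X_k:\mathbb R^N\to\mathbb R^N$ be injective $\mathcal C^1$ maps. For almost every $x$ such that $(X_k(x))_k$ is bounded,*
$$\limsup_k\tfrac1k\log|\det DX_k(x)|\le0.$$

Indeed, a change of variables gives $\mu\{\|X_k\|\le R,\ |\det DX_k|\ge k^2\}\le CR^N/k^2$. Apply the Borel–Cantelli lemma for each integer $R$.

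## 3 Main Results

The following assumption holds from now on.

**Assumption 1.** Objectives belong to $\mathcal F_L$, and $(\gamma,\beta)$ satisfies (3).

We begin with two obstructions to trapping. The first is a version for HBGD of the convergence criterion of Hale and Raugel [1992] and Brunovský and Poláčik [1997]. We include a short proof.

**Lemma 4.** *If the HBGD iterates have a cluster point $x^*$ with $\dim\ker\nabla^2f(x^*)\le1$, then they converge to $x^*$.*

The second applies only to small stepsizes. It is the analogue of the dissipation condition for a figure-eight attractor.

**Lemma 5.** *Let $\gamma L\le(1-\sqrt\beta)^2$. For almost every $(x^0,x^1)$, if the iterates converge in mean to some point $x^*$, then $\Delta(\nabla^2f(x^*))\le1$.*

To show that there are no other obstructions, we formalize the exchange described in Section 1.3.

**Definition 4 (Exchange loop).** Take a skew-symmetric $n\times n$ matrix $K$, smooth functions $b_1,\dots,b_n:\mathbb R\to\mathbb R$, and numbers $d\in[\sqrt\beta,1]$ and $\kappa\in\{0,1\}$, with $\kappa=1$ if $d=1$. Put
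$$Q(\theta)=e^{\theta K},\qquad D(\theta,r)=d\,e^{-\kappa r}\operatorname{diag}\big(e^{b_1(\theta)},\dots,e^{b_n(\theta)}\big),$$
$$\gamma A_0(\theta,r)=(1+\beta)I-Q\,(D+\beta D^{-1})\,Q^\top.\tag{6}$$
These data form an *exchange loop* if:

(a) for some integer $p\ge1$, we have $\sum_{j=0}^{p-1}b_i(\theta+2\pi j)=0$ for all $i$ and $\theta$;

(b) $A_0$ is $2\pi$-periodic in $\theta$, and $\|A_0(\theta,0)\|<L$ for all $\theta$.

Condition (a) makes each $b_i$ periodic with period $2\pi p$.

**Lemma 6.** *For every exchange loop there is a $\mathcal C^\infty$ function $f$ on $\mathbb R^2\times\mathbb R^n$, with quadratic growth at infinity and $\sup\|\nabla^2f\|<L$, that has the following properties.*

1. *Every point $(\cos\theta,\sin\theta,0)$ is critical, with Hessian $\mathbf 0_2\oplus A_0(\theta,0)$.*
2. *Every neighborhood $V$ of this circle contains a ball such that, for all $x^0,x^1$ in the ball, the HBGD iterates stay in $V$, have the circle as their cluster set, and converge in mean to $(1,0,0)$.*

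These lemmas give the classification.

**Theorem 1.** *Let $H$ be a symmetric $N\times N$ matrix with $\lambda_{\min}(H)<0$ and $\|H\|<L$. Under (3), the following are equivalent.*

1. *Some $f\in\mathcal F_L$ has a critical point with Hessian $H$ that traps HBGD.*
2. *We have $\dim\ker H\ge2$, and one of the following holds:*
   - $\gamma L>(1-\sqrt\beta)^2$;
   - $\gamma L\le(1-\sqrt\beta)^2$ *and* $\Delta(H)\le1$.
3. *For every bounded set $\mathcal B\subset\mathbb R^N$, some $\mathcal C^\infty$ function $f\in\mathcal F_L$ has a critical point with Hessian $H$ to which HBGD converges in mean for all $x^0,x^1\in\mathcal B$.*

By statement 3, for any given law of $(x^0,x^1)$ the trapping probability can be made arbitrarily close to one. There is no conflict with Lemma 1. The trapped sequences leave the saddle infinitely often, but for a vanishing fraction of the time.

**Corollary 1.** *Under (3), consider the assertion: for every $f\in\mathcal F_L$ on $\mathbb R^N$, almost no pair $(x^0,x^1)$ leads to convergence in mean to a strict saddle.*

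1. *The assertion holds if and only if $N\le2$, or $N=3$ and $\gamma\le(1-\sqrt\beta)^2/L$.*
2. *For each $N\ge3$, its restriction to strict saddles with negative semidefinite Hessian holds if and only if $\gamma\le(1-\sqrt\beta)^2/L$.*

The threshold always lies strictly inside the range (3). For $\beta=0.9$ it is about $0.0026/L$, whereas (3) allows stepsizes up to $0.2/L$.

For comparison, gradient descent with stepsize $\alpha<1/L$ iterates a diffeomorphism. By Lemma 3, it almost never converges in mean to a point whose Hessian satisfies $\det(I-\alpha H)>1$. This covers all the saddles in part 2. The next theorem shows the difference between the methods on one function.

**Theorem 2.** *Assume (3), $\gamma L>(1-\sqrt\beta)^2$, and*
$$2^{N-3}\Big(1-\frac{(1-\sqrt\beta)^2}{\gamma L}\Big)>1.$$
*For every bounded $\mathcal B\subset\mathbb R^N$ there is a $\mathcal C^\infty$ function $f\in\mathcal F_L$ with the following properties.*

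1. *For all $x^0,x^1\in\mathcal B$, the HBGD iterates satisfy $\lambda_{\min}(\nabla^2f(x^k))\le-L/2$ for every $k$. All their cluster points are strict saddles, and they converge in mean to one of them.*
2. *For each stepsize $\alpha\in(0,1/L)$, gradient descent converges to a nondegenerate local minimizer from almost every point of $\mathbb R^N$.*

Dimension $N=4$ suffices when $2(1-\sqrt\beta)^2<\gamma L<2(1-\beta)$. This interval is nonempty for every $\beta\in(0,1)$.

## 4 Proofs

### 4.1 Proof of Lemma 4

Let $\Omega$ be the cluster set, let $f^*=\lim E_k$, and suppose that $\Omega\ne\{x^*\}$. Since $\Omega$ is connected, $x^*$ is not an isolated critical point. So the kernel has dimension one.

Use orthogonal coordinates $(t,y)$ with $t$ along the kernel. By the implicit function theorem, near $x^*$ the equation $\nabla_yf=0$ defines a $\mathcal C^1$ curve $y=c(t)$, and
$$\|y-c(t)\|\le C\|\nabla_yf(t,y)\|.$$
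A compact connected set with more than one point contains compact connected subsets with more than one point in every neighborhood of each of its points. Hence $\Omega$ contains an arc of this curve. Let $\bar x$ be an interior point of the arc. On the arc, $f=f^*$ and $\nabla f=0$. So on a ball around $\bar x$,
$$|f-f^*|\le\tfrac L2\|y-c(t)\|^2\le C\|\nabla f\|^2 .$$

We now use the usual Łojasiewicz argument. Put $s_k=\sqrt{E_k-f^*}$. When $x^k$ is in the ball, (2) gives $s_k\le C(\delta_k+\delta_{k-1})$. By (5), $\nu\delta_k^2\le2s_k(s_k-s_{k+1})$. Therefore
$$\delta_k\le\tfrac14(\delta_k+\delta_{k-1})+C(s_k-s_{k+1}).$$
If $x^j,\dots,x^l$ lie in the ball, summing gives $\sum_{k=j}^l\delta_k\le\frac12\delta_{j-1}+Cs_j$. Choose $j$ large with $x^j$ close to $\bar x$. The sequence then never leaves the ball and has finite length. So it converges, a contradiction. ∎

### 4.2 Proof of Lemma 5

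Fix $x^0$, and let $X_k$ be the map $x^1\mapsto x^k$. The hypothesis says that $1+\beta-\gamma L\ge2\sqrt\beta$.

*Injectivity.* For two orbits with the same $x^0$, put $a_k=\beta^{-k/2}\|x^k-\tilde x^k\|$. By (2),
$$\|x^{k+1}-\tilde x^{k+1}\|+\beta\|x^{k-1}-\tilde x^{k-1}\|\ge2\sqrt\beta\,\|x^k-\tilde x^k\|.$$
Thus $a_{k+1}+a_{k-1}\ge2a_k$. Since $a_0=0$, we get $a_k\ge ka_1$, so $X_k$ is injective for $k\ge1$.

*The Jacobian.* Put $S_k=(1+\beta)I-\gamma\nabla^2f(x^k)\succeq2\sqrt\beta I$. Differentiating (2) gives $DX_{k+1}=M_k\cdots M_1$, where
$$M_1=S_1,\qquad M_k=S_k-\beta M_{k-1}^{-1}.$$
By induction, $M_k$ is symmetric and lies in the compact set
$$\mathcal M=\{M:\sqrt\beta I\preceq M\preceq(1+\beta+\gamma L)I\}.$$
By Lemma 3 and Fubini's theorem, almost every pair $(x^0,x^1)$ satisfies
$$\limsup_k\frac1k\sum_{j=1}^k\log\det M_j\le0.\tag{7}$$

*The limit.* Suppose that the iterates converge in mean to $x^*$. Put $H=\nabla^2f(x^*)$, $S=(1+\beta)I-\gamma H$ and $\Psi(M)=S-\beta M^{-1}$. The map $\Psi$ preserves $\mathcal M$ and the semidefinite order.

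Started from a scalar matrix, $\Psi$ acts on each eigenspace of $H$ by $t\mapsto1+\beta-\gamma\lambda-\beta/t$. This increasing map has $\rho(\lambda)$ as its only fixed point in $[\sqrt\beta,\infty)$. So the iterates of $\Psi$ from both ends of $\mathcal M$ converge to the matrix $\rho(H)$. By monotonicity, $\Psi^m\to\rho(H)$ uniformly on $\mathcal M$.

Given $\varepsilon>0$, fix $m$ with $\|\Psi^m-\rho(H)\|<\varepsilon$ on $\mathcal M$. By uniform continuity, $\|M_k-\rho(H)\|<2\varepsilon$ whenever $S_{k-m+1},\dots,S_k$ are close enough to $S$. This holds for a set of indices of density one. Hence the average in (7) tends to $\log\det\rho(H)=\log\Delta(H)$. ∎

### 4.3 Proof of Lemma 6

Parts 1 and 2 construct $f$. Parts 3 to 5 analyze the iterates.

**Part 1. The planar function.** Write $z=(1+r)(\cos\theta,\sin\theta)$ and $y=r-\theta^{-1/4}$, and let $\Gamma$ be the unit circle. The distance between consecutive turns of the spiral $y=0$ is $\asymp\theta^{-5/4}$. So for large $\Theta$ the strip
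$$\Sigma=\{\theta>\Theta,\ |y|<\theta^{-2}\}$$
does not overlap itself. On $\Sigma$, both $\theta$ and $y$ are single-valued smooth functions of $z$, with bounded derivatives of every positive order.

Let $\chi=\chi_1(\theta-\Theta)\chi_2(\theta^2y)$, with fixed smooth cutoffs. Here $\chi_1=0$ on $(-\infty,1]$ and $\chi_1=1$ on $[2,\infty)$, while $\chi_2=1$ on $[-\frac14,\frac14]$ and $\chi_2=0$ outside $[-\frac12,\frac12]$.

Call a smooth function on an open part of $\Sigma$ *flat* if it and each of its derivatives are $O(\theta^{-m})$ for every $m$, uniformly in $\Theta$. The derivatives of $\chi$ grow polynomially in $\theta$, and $r\asymp\theta^{-1/4}$. So if $g$ is flat near the support of $\chi$, then $\chi g$ extends by zero to a $\mathcal C^\infty$ function on $\mathbb R^2$. This extension vanishes to infinite order on $\Gamma$, and each of its $\mathcal C^m$ norms tends to zero as $\Theta\to\infty$.

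These remarks apply to the function
$$U=\chi\cdot\Big(\int_\theta^\infty v(s)\,ds+\tfrac12\theta^3v(\theta)y^2\Big),\qquad v(\theta)=e^{-\sqrt\theta}\Big(1-\cos\theta+\frac1\theta\Big).$$
It is a Mexican hat whose slope is much smaller near $\theta\in2\pi\mathbb Z$ than elsewhere.

For large $\Theta$, the map $G=\mathrm{id}-\nabla U$ is a $\mathcal C^\infty$ diffeomorphism, and $G^{-1}-\mathrm{id}=\nabla U\circ G^{-1}$. Both maps $G^{\pm1}-\mathrm{id}$ have compact support, vanish to infinite order on $\Gamma$, and tend to zero in every $\mathcal C^m$ norm as $\Theta\to\infty$. By Taylor's formula, they are flat.

The Jacobians of $G$ and $G^{-1}$ are symmetric. Hence there is a smooth compactly supported $h$ with
$$\gamma\nabla h(z)=(1+\beta)z-G(z)-\beta G^{-1}(z).\tag{8}$$
Both $\nabla h$ and $\nabla^2h$ vanish on $\Gamma$, and $\sup\|\nabla^2h\|\to0$ as $\Theta\to\infty$. Every orbit of $G$ is an HBGD orbit for $h$. This reverses the known reduction of HBGD to gradient descent on an invariant manifold [Kovachki and Stuart, 2021; Cattaneo and Shigida, 2025].

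**Part 2. The objective.** Regard $Q$ and $D$ as functions of $z\in\Sigma$. For large $\Theta$ and $z$ near the support of $\chi$, the points $G^{\pm1}(z)$ lie in the same turn of $\Sigma$ as $z$. The matrix $W(z)=Q(z)^\top Q(G(z))$ is then close to $I$.

We seek a strictly upper triangular matrix $Y$ such that $W(D+Y)$ is symmetric. The equation is
$$WY-Y^\top W^\top=DW^\top-WD.$$
When $W=I$, the left side is an isomorphism from strictly upper triangular matrices to skew-symmetric ones. So for $W$ near $I$ there is a unique solution. It is smooth in $(W,D)$ and vanishes when $W=I$. Put $T=D+Y$ and $M=QWTQ^\top$. Then $M$ is symmetric, and therefore
$$M(z)=Q(G(z))\,T(z)\,Q(z)^\top,\qquad M(z)^{-1}=Q(G(z))\,T(z)^{-\top}Q(z)^\top.\tag{9}$$
Define a symmetric matrix $\hat A$ by the discrete Riccati equation
$$\gamma\hat A(z)=(1+\beta)I-M(z)-\beta M(G^{-1}(z))^{-1}.\tag{10}$$
Correcting a slowly varying system so that it follows a prescribed frame exactly is in the spirit of transitionless driving [Berry, 2009].

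The matrix $\hat A$ is a smooth function, with bounded derivatives, of $\theta$, $r$ and the three flat increments
$$\theta\circ G-\theta,\qquad\theta\circ G^{-1}-\theta,\qquad r\circ G^{-1}-r.$$
It equals $A_0$ when these increments vanish. So $\hat A-A_0$ is flat. By (b), $A_0$ is a smooth function on an annulus around $\Gamma$. Hence so is
$$A=A_0+\chi(\hat A-A_0),$$
and $A=A_0$ on $\Gamma$.

Choose $L_1$ with $\max_\theta\|A_0(\theta,0)\|<L_1<L$. Now fix $\Theta$ large enough for the steps above, and so that
$$\sup\|\nabla^2h\|<L-L_1,\qquad \beta\operatorname{Lip}(G^{-1})\le\sqrt\beta.$$
Take three more smooth functions:

- $\zeta:\mathbb R^2\to[0,1]$, equal to $1$ near $\Gamma$ and compactly supported in the part of the annulus where $\|A\|<L_1$;
- $\phi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$;
- $g:\mathbb R^{n+2}\to\mathbb R$, equal to $0$ for $\|x\|\le2$ and to $\|x\|^2$ for $\|x\|\ge3$.

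For $x=(z,u)$, set
$$f(x)=h(z)+\tfrac12\,\phi(\varepsilon\log\|u\|)\,\zeta(z)\,u^\top A(z)u+\varepsilon g(x).$$
The factor $\phi(\varepsilon\log\|u\|)$ equals $1$ near $u=0$ and vanishes for $\|u\|\ge e^{-1/\varepsilon}$. Its first and second derivatives are $O(\varepsilon/\|u\|)$ and $O(\varepsilon/\|u\|^2)$. So the middle term has Hessian $\mathbf 0_2\oplus\phi\zeta A+O(\varepsilon)$. Fix $\varepsilon$ so small that $\sup\|\nabla^2f\|<L$. Near $\Gamma\times\{0\}$,
$$f(z,u)=h(z)+\tfrac12u^\top A(z)u,\tag{11}$$
which proves property 1.

**Part 3. Motion along the spiral.** Define the channel
$$\mathcal C=\{z\in\Sigma:\theta>\Theta_1,\ |y|<\theta^{-3}\}.$$
We enlarge $\Theta_1$ finitely many times below. The constants in the estimates depend neither on $\Theta_1$ nor on the orbit. On $\mathcal C$ we have $\chi=1$, so $A=\hat A$.

Call a step from $z\in\mathcal C$ to $z^+$ *accurate* if $\|z^+-G(z)\|\le v(\theta)/\theta$. We claim that every accurate step satisfies
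$$z^+\in\mathcal C,\qquad\theta^+-\theta=\omega(\theta)\big(1+O(1/\theta)\big),\qquad\text{where }\ \omega(\theta)=\frac{v(\theta)}{(1+\theta^{-1/4})^2}.\tag{12}$$

To prove this, put $q=\theta^3y\in(-1,1)$. We have $v'=O(\theta v)$ and $\nabla y=\nabla r+O(\theta^{-5/4})$. Differentiating $U$ therefore gives
$$z^+-z=v\,\big(\nabla\theta-q\nabla r+O(1/\theta)\big).$$
The vectors $\nabla\theta$ and $\nabla r$ are orthogonal, with lengths $1/(1+r)$ and $1$. This gives the formula for $\theta^+$, and also $y^+-y=-v\,(q+O(1/\theta))$. Hence
$$q^+=(1-\theta^3v)\,q+\theta^3v\cdot O(1/\theta).$$
For large $\Theta_1$ this is a convex combination of two numbers in $(-1,1)$. So (12) holds.

Next we count steps. Put $\tau(\theta)=\theta^{1/2}e^{\sqrt\theta}$. The identity
$$\int_0^{2\pi}\frac{ds}{1-\cos s+\eta}=\frac{2\pi}{\sqrt{\eta(2+\eta)}}$$
shows that $\int_\theta^{\theta+2\pi}ds/\omega\asymp\tau(\theta)$. Summing over turns gives, for fixed $a$ and large $\theta$,
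$$\int_1^\theta\frac{s^{-a}}{\omega(s)}\,ds\asymp\theta^{1/2-a}\,\tau(\theta).\tag{13}$$
In particular,
$$\Lambda(\theta):=\int_1^\theta\frac{s^{-1/4}}{\omega(s)}\,ds\asymp\theta^{1/4}\tau(\theta).$$

Consider a chain of accurate steps with angles $\theta_j,\dots,\theta_k$, and write $\Lambda_l=\Lambda(\theta_l)$. Over one step, $\omega$ changes by a factor $1+O(\theta v)$. So for any fixed bounded Lipschitz function $b$ on $[1,\infty)$, (12) gives
$$\sum_{l=j}^{k-1}b(\theta_l)=\int_{\theta_j}^{\theta_k}\frac{b(s)+O(1/s)}{\omega(s)}\,ds.\tag{14}$$
We also have $k-j=O(\theta_k^{1/2}\tau(\theta_k))$ and $\Lambda_{l+1}-\Lambda_l=O(\theta_l^{-1/4})$.

For the functions $b_i$ of the loop there is cancellation:
$$\sum_{l=j}^{k-1}b_i(\theta_l)=O(\tau(\theta_k)).\tag{15}$$
To see this, cut $[\theta_j,\theta_k]$ into blocks of length $2\pi p$ and one remainder. We have $\omega(s+2\pi)=\omega(s)(1+O(s^{-1/2}))$. By (a), the integral of $b_i/\omega$ over a block is thus bounded in absolute value by $C\int s^{-1/2}ds/\omega$ over that block. By (13), the blocks contribute $O(\tau(\theta_k))$ in total. The remainder and the error term in (14) obey the same bound.

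**Part 4. Decay of the transverse coordinates.** Let $x^k=(z^k,u^k)$ be an HBGD orbit, and put $\eta_k=\|z^k-G(z^{k-1})\|$. Where (11) holds, (8) gives
$$z^{k+1}-G(z^k)=\beta\big(G^{-1}(z^k)-z^{k-1}\big)+O(\|u^k\|^2).$$
Therefore
$$\eta_{k+1}\le\sqrt\beta\,\eta_k+C\|u^k\|^2.\tag{16}$$

For $z^k\in\mathcal C$, put
$$w^k=\beta\big(M(G^{-1}(z^k))^{-1}u^k-u^{k-1}\big),\qquad\xi_k=\big(Q(z^k)^\top u^k,\ Q(z^k)^\top w^k\big).$$
Suppose that the step from $z^k$ is accurate. By (10), the recurrence for $u$ factors:
$$u^{k+1}=M(z^k)u^k+w^k,\qquad w^{k+1}=\beta M(z^k)^{-1}w^k+O(\eta_{k+1}\|\xi_k\|).$$
The error comes from replacing $G^{-1}(z^{k+1})$ by $z^k$. We also have $Q(z^{k+1})=Q(G(z^k))+O(\eta_{k+1})$. So (9) yields
$$\xi_{k+1}=\mathcal T_k\xi_k+O(\eta_{k+1}\|\xi_k\|),\qquad
\mathcal T_k=\begin{pmatrix}T(z^k)&W(z^k)^\top\\0&\beta\,T(z^k)^{-\top}\end{pmatrix}.\tag{17}$$

The matrices $\mathcal T_l$ are uniformly bounded. They become upper triangular when the last $n$ coordinates are listed in reverse order. The logarithms of their diagonal entries are
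$$\log d-\kappa r_l+b_i(\theta_l)\qquad\text{and}\qquad\log(\beta/d)+\kappa r_l-b_i(\theta_l).$$
Recall that $\beta/d\le\sqrt\beta<1$, and that either $d<1$, or $d=\kappa=1$. So for large $\Theta_1$ these logarithms are at most $\pm b_i(\theta_l)-\theta_l^{-1/4}+\theta_l^{-3}$, with the respective signs. By (13)–(15), along a chain of accurate steps the product of the entries in one diagonal position, over $j\le l<k$, is at most
$$\exp\big(\Lambda_j-\Lambda_k+C\tau(\theta_k)\big).$$

An entry of $\mathcal T_{k-1}\cdots\mathcal T_j$ is a sum over at most $(k-j+2)^{2n}$ monotone paths of indices. Each path uses fewer than $2n$ off-diagonal entries and has at most $2n$ runs in a single diagonal position. Each increment of $\Lambda_l$ is bounded, and $\log(k-j+2)=O(\tau(\theta_k))$. So the last bound also holds for the matrix product, with a larger $C$. Since $\tau=o(\Lambda)$, for large $\Theta_1$ we obtain
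$$\|\mathcal T_{k-1}\cdots\mathcal T_j\|\le\tfrac12\,e^{\Lambda_j-3\Lambda_k/4}\qquad(j\le k).\tag{18}$$

Now suppose that at some time $m$,
$$z^m\in\mathcal C,\qquad\eta_m<e^{-\Lambda_m},\qquad\|\xi_m\|<e^{-\Lambda_m}.\tag{19}$$
We show by induction that all later steps are accurate and that, for $k\ge m$,
$$\eta_k\le e^{-\Lambda_k},\qquad\|\xi_k\|\le e^{-3\Lambda_k/4}.\tag{20}$$

Assume this up to time $k$. For large $\Theta_1$, the point $x^k$ lies where (11) holds. Then (16) gives
$$\eta_{k+1}\le\sqrt\beta\,e^{-\Lambda_k}+Ce^{-3\Lambda_k/2}\le\beta^{1/4}e^{-\Lambda_k}\le v(\theta_k)/\theta_k.$$
So the next step is accurate. Since $\Lambda_{k+1}-\Lambda_k=O(\Theta_1^{-1/4})$, we also get $\eta_{k+1}\le e^{-\Lambda_{k+1}}$. Variation of constants in (17), together with (18), gives
$$\|\xi_{k+1}\|\le\tfrac12e^{-3\Lambda_{k+1}/4}\Big(e^{\Lambda_m}\|\xi_m\|+C\sum_{j=m}^ke^{\Lambda_{j+1}}\eta_{j+1}\|\xi_j\|\Big).$$
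The first term in the parentheses is less than $1$. The second is at most
$$C\sum_{j=m}^ke^{-3\Lambda_j/4}\le C\int_{\Theta_1}^\infty\frac{e^{-3\Lambda(s)/4}}{\omega(s)}\,ds,$$
which is less than $1$ for large $\Theta_1$. This proves (20).

**Part 5. The trapped orbits.** Take an orbit that satisfies (19). By (12), $\theta_k\to\infty$ with vanishing increments, and so $r_k\to0$. By (20), $u^k\to0$. Hence the cluster set is $\Gamma\times\{0\}$.

By (13) and (14), $k\asymp\theta_k^{1/2}\tau(\theta_k)$ for large $k$. On the other hand,
$$\sum_{l=m}^{k-1}(1-\cos\theta_l)\le C\int_1^{\theta_k}e^{\sqrt s}\,ds=O(\tau(\theta_k)).$$
So the average of $\|x^l-(1,0,0)\|^2$ tends to zero. Convergence in mean follows from the Cauchy–Schwarz inequality.

It remains to reach (19) from a ball of starting points. Take $\bar z$ on the spiral $y=0$, with a large angle $\bar\theta$, and start from $x^0=x^1=(\bar z,0)$. While $z^k$ stays in $\mathcal C$, we have $u^{k+1}=0$ and
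$$\eta_{k+1}\le\beta^{k/2}\eta_1,\qquad\eta_1=\|\nabla U(\bar z)\|=O\big(e^{-\sqrt{\bar\theta}}\big).$$
Each of the first $\lceil\bar\theta\rceil$ steps has length $O(e^{-\sqrt{\bar\theta}})$. Their total length is $o(\bar\theta^{-3})$, so they stay in $\mathcal C$. For $k\ge\bar\theta$ we then have, inductively, $\theta_k\le\bar\theta+k\le2k$ and
$$\eta_{k+1}\le\beta^{k/2}\le(2k)^{-2}e^{-\sqrt{2k}}\le v(\theta_k)/\theta_k.$$
So all later steps are accurate.

Along this orbit $\xi_k=0$, the error $\eta_k$ decays geometrically, and $\Lambda_k=o(k)$. Hence (19) holds at some time $m$. Condition (19) is open, so it holds at time $m$ for all $x^0,x^1$ in a small ball around $(\bar z,0)$. If $\bar\theta$ is large and the ball is small, these orbits stay in $V$: up to time $m$ by continuity, and afterwards by (12) and (20). ∎

### 4.4 Proof of Theorem 1

Clearly 3 implies 1. A limit in mean is a cluster point, so Lemmas 1, 4 and 5 show that 1 implies 2.

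Assume 2. The change of objective
$$\tilde f(x)=s^2f(\bar x+x/s)\tag{21}$$
preserves the Hessians, and $x\mapsto\bar x+x/s$ carries HBGD orbits of $\tilde f$ to those of $f$. It therefore suffices to prove 3 for some ball. After an orthogonal change of coordinates, $H=\operatorname{diag}(0,0,\lambda_1,\dots,\lambda_n)$.

*Case $\gamma L>(1-\sqrt\beta)^2$.* Here $\lambda_c<L$. Each positive eigenvalue can be supplied by a separate quadratic term in its own coordinate. HBGD drives that coordinate to zero by Lemma 2. So assume that all $\lambda_i\le0$.

Choose $c_i>0$ with $2\sqrt\beta\cosh c_i=1+\beta-\gamma\lambda_i$, and set
$$K=0,\qquad d=\sqrt\beta,\qquad\kappa=0,\qquad b_i(\theta)=c_i\cos(\theta/2).$$
Condition (a) holds with $p=2$. The matrix $A_0$ is diagonal, with entries
$$\gamma^{-1}\big(1+\beta-2\sqrt\beta\cosh b_i(\theta)\big).\tag{22}$$
These are $2\pi$-periodic, equal $\lambda_i$ at $\theta=0$, and lie in $[\lambda_i,\lambda_c]\subset(-L,L)$. So Lemma 6 applies.

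*Case $\gamma L\le(1-\sqrt\beta)^2$ and $\Delta(H)\le1$.* Now we exchange different directions. Put
$$d=\Delta(H)^{1/n}\in[\sqrt\beta,1],\qquad\kappa=1,\qquad c_i=\log\big(\rho(\lambda_i)/d\big),$$
with indices modulo $n$. Then $\sum_ic_i=0$.

Take a smooth $\psi:[0,2\pi]\to[0,1]$ that equals $0$ near $0$ and $1$ near $2\pi$. For $j\in\mathbb Z$ and $s\in[0,2\pi]$, define
$$b_i(2\pi j+s)=(1-\psi(s))\,c_{i+j}+\psi(s)\,c_{i+j+1}.$$
Then $b_i(\theta+2\pi)=b_{i+1}(\theta)$, and (a) holds with $p=n$.

Let $P$ send each basis vector $e_i$ to $\pm e_{i+1}$, with signs chosen so that $\det P=1$. Choose a skew-symmetric $K$ with $e^{2\pi K}=P$. Then
$$D(\theta+2\pi,r)=P^\top D(\theta,r)P,\qquad Q(\theta+2\pi)=Q(\theta)P.$$
So $A_0$ is $2\pi$-periodic, and $A_0(0,0)=\operatorname{diag}(\lambda_i)$.

Each diagonal entry of $D(\theta,0)$ lies between two of the numbers $\rho(\lambda_i)$. The function $t+\beta/t$ increases on $[\sqrt\beta,\infty)$. So the spectrum of $A_0(\theta,0)$ lies in $[\min\lambda_i,\max\lambda_i]\subset(-L,L)$, and Lemma 6 applies again. ∎

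### 4.5 Proof of Corollary 1

By Lemmas 1 and 4, almost no orbit converges in mean to a strict saddle whose Hessian has a kernel of dimension at most one. This covers all strict saddles when $N\le2$. When $N=3$, the remaining ones have negative semidefinite Hessian.

In any dimension, a nonzero negative semidefinite $H$ has $\Delta(H)>1$. So Lemma 5 excludes all such saddles when $\gamma L\le(1-\sqrt\beta)^2$.

The converses follow from Theorem 1. Above the threshold, with $N\ge3$, take $H=\operatorname{diag}(0,\dots,0,-L/2)$. At or below it, with $N\ge4$, take $H=\operatorname{diag}(0,\dots,0,-\varepsilon,L/2)$. This matrix has $\Delta(H)<1$ for small $\varepsilon>0$. ∎

### 4.6 Proof of Theorem 2

The hypothesis forces $n=N-2\ge2$. Choose $\sigma\in(L/2,L)$ with
$$(1+\sigma/L)^{N-3}(1-\lambda_c/L)>1,$$
and $c>0$ with $2\sqrt\beta\cosh c=1+\beta+\gamma\sigma$.

Take disjoint closed intervals $I_1,\dots,I_n\subset(0,2\pi)$. On $[0,2\pi]$, let $b_i$ be smooth and monotone, equal to $c$ before $I_i$ and to $-c$ after it. Extend it by $b_i(\theta+2\pi)=-b_i(\theta)$. With $K=0$, $d=\sqrt\beta$ and $\kappa=0$, this is an exchange loop. By (22), at each $\theta$ at least $n-1$ eigenvalues of $A_0$ equal $-\sigma$, and the remaining one lies in $[-\sigma,\lambda_c]$.

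Let $f_0$ be the function given by Lemma 6. The inequalities
$$\lambda_{\min}(\nabla^2f_0)<-L/2,\qquad\det\big(I-\nabla^2f_0/L\big)>1\tag{23}$$
hold on the circle, and hence on a compact neighborhood $Z$ of it. Take a smooth $\zeta_1$ that equals $1$ outside $Z$ and vanishes on an open neighborhood $V\subset Z$ of the circle. By Sard's theorem, $\nabla f_0$ has arbitrarily small regular values $a$. Put
$$f(x)=f_0(x)-\zeta_1(x)\langle a,x\rangle.$$
For small $a$, the function $f$ belongs to $\mathcal F_L$ and satisfies (23) on $Z$. All its critical points outside $Z$ are nondegenerate. Since $f=f_0$ on $V$, Lemma 6 gives property 1 for a ball of starting points.

Now fix $\alpha\in(0,1/L)$. The map $F=\mathrm{id}-\alpha\nabla f$ is a diffeomorphism. By Lemma 2, each of its orbits is bounded and has a connected cluster set $\Omega$ of critical points.

If $\Omega\not\subset Z$, then $\Omega$ contains an isolated critical point. So the orbit converges to that point, which is nondegenerate. By Lemma 1 it is a local minimizer, apart from a null set of starting points.

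Suppose instead that $\Omega\subset Z$. For $x\in Z$, the function $t\mapsto\log\det(I-t\nabla^2f(x))$ is concave on $[0,1/L]$. It vanishes at $0$ and is positive at $1/L$. Hence $\det DF>1$ on the compact set $Z$, and $\det DF^k$ grows exponentially along the orbit. By Lemma 3, this happens only for a null set of starting points.

This proves property 2. Finally, the change of objective (21) preserves both properties and enlarges the ball until it contains $\mathcal B$. ∎

## 5 Conclusion

The escape guarantee of Sun et al. [2019] does not extend from limits to time averages or to cluster points, even for coercive $\mathcal C^\infty$ objectives. In their parameter range, we determined which Hessians of norm below $L$ allow a strict saddle to hold HBGD for almost all of its iterations with positive probability. The answer changes at $\gamma=(1-\sqrt\beta)^2/L$. Beyond this stepsize, two flat directions suffice, whatever the other eigenvalues are.

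Our examples are tuned to $(\gamma,\beta)$. We do not know whether a single function on $\mathbb R^3$ can trap HBGD at a strict saddle for a set of stepsizes of positive measure. We have also not treated the heavy-ball proximal point algorithm.
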